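# INSTANCE-OPTIMAL SPARSE APPROXIMATION OF A SAMPLE MEAN FOR ALL RADIAL KERNELS AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruz Cortés and Scott bounded the error of a sparse approximation to a kernel mean by an incoherence measure. Their bound, like the spectral bounds that followed it, can exceed the best achievable error by a power of the sample size. We prove a guarantee relative to the best achievable error itself. For any $n$ points in $\mathbb R^d$ with spread $\Delta$, some probability vector supported on $2^{O(d)}k\log(n\log 2\Delta)$ of them is at least as accurate as every $k$-term approximation with arbitrary centers and real weights summing to one. The same vector works for every Gaussian scale mixture kernel, including the Gaussian, Laplacian, Matérn and Student kernels at all bandwidths. It can be computed with a number of operations nearly linear in $n$. The factor $\log n$, the exponential dependence on $d$, and some dependence on $\Delta$ are each necessary.

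***Index Terms***— sparse approximation, kernel mean, radial kernels, instance optimality

## 1. INTRODUCTION

Let $x_1,\dots,x_n\in\mathbb R^d$ be a sample, with repetitions allowed. Let $x\mapsto z_x$ map $\mathbb R^d$ into an inner product space $V$, where

$$\langle z_x,z_y\rangle=g(|x-y|),\qquad g(r)=\int_{[0,\infty)}e^{-sr^2}\,d\Pi(s),\tag{1}$$

and $\Pi$ is a nonzero finite positive measure. We call such a $g$ a *radial kernel* and put $C=g(0)$. By Schoenberg's theorem [3], these are exactly the nonzero continuous radial kernels that are positive semidefinite in every dimension.

Write $\bar z=\frac1n\sum_i z_{x_i}$ and $z_\alpha=\sum_i\alpha_iz_{x_i}$, and let $\|\alpha\|_0$ count the nonzero entries of $\alpha$. Our benchmark is

$$E_k(g)=\inf\Big\{\Big\|\bar z-\sum_{j=1}^k\beta_jz_{y_j}\Big\|:\ y_j\in\mathbb R^d,\ \beta_j\in\mathbb R,\ \sum_j\beta_j=1\Big\}.\tag{2}$$

The competitor in (2) knows the kernel, places its centers anywhere, and may use negative weights. We seek a sparse probability vector $\alpha$, chosen without knowing the kernel, such that $\|\bar z-z_\alpha\|\le E_k(g)$ for every $g$.

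### 1.1. Motivation: One Summary for Many Kernels

When $V$ is a reproducing kernel Hilbert space, $\bar z$ is a kernel mean embedding. When $V=L^2(\mathbb R^d)$ and $z_x$ is a translate of an integrable radial kernel, $\bar z$ is a kernel density estimate, and (1) holds because convolutions of Gaussians are Gaussian. In either case a probability vector $\alpha$ again represents a distribution. The kernel and bandwidth are often tuned after compression, so one summary should remain accurate for all of them.

### 1.2. Related Work

Let $z_{\mathcal I}$ be the projection of $\bar z$ onto the span of $\{z_{x_i}:i\in\mathcal I\}$, and let $\nu_{\mathcal I}=\min_{j\notin\mathcal I}\max_{i\in\mathcal I}\langle z_{x_i},z_{x_j}\rangle$. The main theorem of [1] (see also [2]) is

$$\|\bar z-z_{\mathcal I}\|\le B_{\mathcal I}:=\Big(1-\frac{|\mathcal I|}{n}\Big)\sqrt{\frac{C^2-\nu_{\mathcal I}^2}{C}}.\tag{3}$$

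It leads to $k$-center selection, which does not depend on the kernel.

Later guarantees use the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of the Gram matrix divided by $n$ [4–7], or the smoothness of the kernel [9, 10]. Neumayer, Schäfer and Ullrich [8] obtain, with $O(m)$ positively weighted points, the error

$$\Big(\frac1m\sum_{j>m}\sigma_j\Big)^{1/2}.\tag{4}$$

This has the optimal order when only the eigenvalues are known. Random subsampling gives error $O(\sqrt{C/m})$ for all radial kernels together [11]. None of these results compares the error with the optimum for the given sample.

Such comparisons are known under coherence assumptions [12, 13], which fail for nearby kernel translates. The closest result in spirit that we know is the structure-preserving approximation of positive semidefinite Toeplitz matrices in [14].

Several ingredients of our proof are borrowed. Lower bounds from products of kernels and from low rank appear in [15, 16]. Lemma 2 is a Schwarz lemma of the kind introduced by Waldschmidt [19], and an analytic counterpart of the containment of symbolic powers in [20]. We derive it from Berndtsson's theorem [17], in the manner of [18]. Lemma 3 uses a chaos argument like that of [11]. Lemma 4 iterates partial colorings, as in [22].

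## 2. SUBSET SELECTION AT ALL BANDWIDTHS

Fix $1\le k<n$. Let $T(s)$ be the sum of all but the $k$ largest eigenvalues of the matrix $\frac1n\big(e^{-s|x_i-x_j|^2/2}\big)_{i,j}$. In place of incoherence we use

$$\Theta_k(g)=\Big(\frac1k\int T(s)^2\,d\Pi(s)\Big)^{1/2}.$$

Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in the sample, with $\Delta=1$ if all points coincide. Put $\Lambda=\log_2(2n\log_2 2\Delta)$.

**Theorem 1.** *There is an absolute constant $A$ with the following property. For every sample, every $k$, and every $0<\varepsilon\le1$, there is a probability vector $\alpha$ with*

$$\|\alpha\|_0\le A^d\varepsilon^{-2}k\Lambda$$

*such that, simultaneously for all radial kernels $g$,*

$$\|\bar z-z_\alpha\|\le\varepsilon\,\Theta_k(g)\le\varepsilon\min\Big\{E_k(g),\ \frac1{\sqrt k}\min_{|\mathcal I|=k}B_{\mathcal I}\Big\}.\tag{5}$$

*Moreover, for arbitrary centers $y_1,\dots,y_k$ and arbitrary real weights,*

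$$\Theta_k(g)\le\Big\|\bar z-\sum_j\beta_jz_{y_j}\Big\|+\sqrt{C/k}\,\Big(1-\sum_j\beta_j\Big)_+.\tag{6}$$

All proofs are in Section 6.

At the price of the larger support, (5) improves the best value of (3) by the factor $\varepsilon/\sqrt k$. More importantly, $\alpha$ inherits every error bound that holds for any $k$-term rule with weights summing to one. This covers polynomial rates for rough kernels, exponential rates for analytic kernels, and all gains from clusters or low-dimensional structure in the data. Nothing is assumed about the distribution of the sample. For coordinates with polynomially many bits, $\Lambda=O(\log n)$ in fixed dimension.

The last term of (6) cannot be dropped. For $n$ nearly orthogonal unit vectors, zero weights give error about $n^{-1/2}$. Any $m\ll n$ weights summing to one give error at least about $m^{-1/2}$.

## 3. THE REDUCTION ALGORITHM

We may assume that the sample has more than $k$ distinct points and that $n\ge k/\varepsilon^2$, since otherwise it can be kept exactly. After translating and scaling, $x_1=0$ and all nonzero distances lie in $[1/\Delta,1]$.

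We identify vectors $\xi\in\mathbb R^n$ with signed measures on the sample, and write $\mu=(1/n,\dots,1/n)$. Let $s_-$ be the largest power of two not exceeding $(2^{d+4}n\Delta)^{-5}$. Put $s_+=1/s_-$, and let $\mathcal S$ be the set of powers of two in $[s_-,4s_+]$.

**Landmarks.** We use the following consequence of volume sampling [24].

**Fact 1.** *Given $n$ vectors and $\ell\ge1$, some $2\ell$ or fewer of them span a subspace whose total squared distance to the vectors is at most four times that of the best $\ell$-dimensional subspace.*

Choose unit vectors $u_x^s$ with $\langle u_x^s,u_y^s\rangle=e^{-s|x-y|^2/2}$. For a finite set $X$ define

$$R_{s,X}(x)=\operatorname{dist}^2\big(u^s_x,\operatorname{span}\{u_y^s:y\in X\}\big)\in[0,1].$$

By Fact 1, for each $s$ there is a set $X_s$ with

$$|X_s|\le2k,\qquad \int R_{s,X_s}\,d\mu\le4T(s).\tag{7}$$

**Hermite residuals.** Let $\mathcal F_s$ be the Fock space of entire functions on $\mathbb C^d$, with

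$$\|f\|^2=(s/\pi)^d\int|f(\zeta)|^2e^{-s|\zeta|^2}\,d\zeta.$$

Its reproducing kernel is $e^{s\zeta\cdot\bar w}$. Given $t>0$, let $c_i\in\mathcal F_{32t}$ be the projection of the constant $1$ onto the subspace of functions whose derivatives of order less than $64d$ vanish on $X_t-x_i$. Since $1$ represents evaluation at the origin,

$$F(x_i)=\lambda_iF+\langle F(x_i+\cdot),c_i\rangle\tag{8}$$

whenever $F(x_i+\cdot)\in\mathcal F_{32t}$. Here $\lambda_i$ is a linear combination of the functionals $F\mapsto\partial^\gamma F(y)$ with $y\in X_t$ and $|\gamma|<64d$.

These functionals do not depend on $i$, and there are at most $2k\binom{65d-1}{d}\le D:=2^{65d}k$ of them. The coefficients of $\lambda_i$ solve a real linear system, so they and the products $\langle c_i,c_l\rangle$ are real. Define a seminorm and a cost by

$$N_c(\xi)^2=\max_{s\in\mathcal S}\sum_{i,l}\xi_i\xi_l\langle c_i,c_l\rangle e^{-s|x_i-x_l|^2},\qquad \tau_c(w)=\sum_iw_i\|c_i\|.\tag{9}$$

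**Levels.** Put $\theta_0=1$ and $\theta_{j+1}=\min\{\theta_j/2,\,n\theta_j^2\}$. We use the indices $j$ with $\theta_j\ge s_-^{2k}$. After $\lceil\log_22n\rceil$ steps we have $n\theta_j\le\frac12$, and each further step squares this number. So there are $O(\Lambda+\log d)$ levels.

**Polynomial features.** Let $\Phi_q$ be the vector of scaled monomials with $\Phi_q(x)\cdot\Phi_q(y)=(1+x\cdot y)^{10q}$. All its scale factors are at least one.

> **Algorithm 1: Reduction at all bandwidths**
>
> **Input:** $x_1,\dots,x_n$, $k$, $\varepsilon$.
>
> 1. For each $t\in\mathcal S$, find $X_t$ satisfying (7).
> 2. For each level $j$, let $t_j$ be the largest $t\in\mathcal S$ with $\int R_{t,X_t}d\mu\le4\theta_j$. Skip the level if there is none. Form $\lambda_i^j$ and $c_i^j$ at scale $t_j$, and impose $\sum_i\xi_i\lambda_i^j=0$.
> 3. For each power of two $1\le q\le2k$, apply Fact 1 with $\ell=D$ to the vectors $\Phi_q(x_i)$, obtaining a subspace $U_q$. Impose $\sum_i\xi_i\Phi_q(x_i)\perp U_q$.
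> 4. Impose $\sum_i\xi_i=0$, and set $\delta=\varepsilon\,2^{-33d-5}/\sqrt k$.
> 5. Using Lemma 4, find a sparse $\alpha\ge0$ such that $\xi=\mu-\alpha$ satisfies all these constraints and $N_{c^j}(\xi)\le\delta\,\tau_{c^j}(\mu)$ for every $j$.
>
> **Output:** $\alpha$.

We count exact real operations, including exponentials and random draws. We also charge a convex quadratically constrained quadratic program a cost polynomial in its numbers of variables and constraints.

**Proposition 1.** *In this model, Algorithm 1 can be implemented to succeed with probability at least $0.99$ in $n\cdot\operatorname{poly}(2^d,k,1/\varepsilon,\log(n\Delta))$ operations.*

## 4. EXAMPLES AND LOWER BOUNDS

### 4.1. Comparison with Earlier Guarantees

Let $n=b^2$ with $b$ even, and let $g(r)=e^{-r^2}$. Place $b$ points at $n,2n,\dots,bn$ on the line, and divide the others equally between $0$ and $1$. Then $E_2(g)\le2/b$, so Theorem 1 gives error at most $2n^{-1/2}$ with $O(\log n)$ points.

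Now let $m\le b/2$. The bound (3) with $|\mathcal I|=m$ tends to $1$ as $n$ grows. Greedy $k$-center selection with $m$ points takes at most one of the locations $0$ and $1$, so its actual error also stays bounded away from zero. By eigenvalue interlacing, (4) is at least $1/(2\sqrt{bm})$. Both earlier bounds therefore need order $\sqrt n$ points to certify the same accuracy.

### 4.2. The Size of the Support

The following lower bounds hold even if the weights may be real and refitted for each kernel. Given $k$ and an integer $\Gamma\ge1$, call $\mathcal J$ *competitive* if $\|\bar z-z_{\mathcal J}\|\le\Gamma E_k(g)$ for every Gaussian kernel $g$.

**Theorem 2.** *Fix $\Gamma$.*

*(a) For each $k\ge2$, there are arbitrarily large samples on the line, with $\Lambda=O(\log n)$, for which every competitive set has size at least*
$$\frac{k-1}2\cdot\frac{\log(n/k)}{\log(6\Gamma+1)}.$$

*(b) For $k=\binom{q+d-1}{d}$, there is a sample in $\mathbb R^d$ for which every competitive set has size at least $\binom{2q+d-1}{d}$. This is $(2^d-o(1))k$ as $q\to\infty$.*

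*(c) For $k=3h$ with $h\ge4$, there is a sample of $h^2$ points on the line for which the only competitive set is the whole sample. Thus the dependence on $\Delta$ cannot be removed.*

## 5. CONCLUSION

In fixed dimension, and for spread at most exponential in a power of $n$, one set of $O(k\log n)$ positively weighted sample points matches the best normalized $k$-term approximation for every radial kernel. This order is optimal in the regime $n\ge k^2$.

Unlike (3), the result requires the structure (1) and enlarges the support. Our constant $A$ is very large, and we have not analyzed numerical precision. The best constant and the exact dependence on $\Delta$ remain open.

## 6. PROOFS OF THEOREMS

For a finitely supported signed measure $\xi$, put $\|\xi\|_s^2=\iint e^{-s|x-y|^2}d\xi(x)\,d\xi(y)$. Then

$$\Big\|\int z_x\,d\xi\Big\|^2=\int\|\xi\|_s^2\,d\Pi(s).\tag{10}$$

The normalized reproducing kernels of $\mathcal F_s$ at real points have the same inner products as the vectors $u_x^s$. By translation invariance,

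$$R_{s,X}(x)=\max\{|f(0)|^2:\ \|f\|_{\mathcal F_s}\le1,\ f=0\text{ on }X-x\}.\tag{11}$$

### 6.1. The Eigenvalue Tail

**Lemma 1.**

*(a) If $\beta$ is a signed measure on a finite set $X$, then*
$$\int R_{s,X}\,d\mu\le\sqrt{|X|}\,\|\mu-\beta\|_s+1-\beta(X),\qquad \sum_x\mu(\{x\})^2R_{s,X}(x)^2\le\|\mu-\beta\|_s^2.$$
*If $|X|\le k$, then $T(s)\le\int R_{s,X}\,d\mu$.*

*(b) $T$ is nondecreasing.*

*(c) For $x\notin X$ and $s>0$,*
$$R_{s,X}(x)\ge\prod_{y\in X}\Big(1+\frac{\sqrt{|X|/s}}{|x-y|}\Big)^{-2}.$$

*(d) Under the normalization of Section 3, $s^{2k}\le T(s)\le s$ for $0<s\le s_-$.*

*Proof.* (a) Let $P$ be the projection onto the span of $\{u_y^s:y\in X\}$, let $Q=I-P$, and let $M=\int u_x^s\otimes u_x^s\,d(\mu-\beta)$. The Frobenius norm of $M$ is $\|\mu-\beta\|_s$ and its trace is $1-\beta(X)$. Now
$$\int R_{s,X}\,d\mu=\operatorname{tr}QM=\operatorname{tr}M-\operatorname{tr}PM,$$
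and $|\operatorname{tr}PM|\le\sqrt{|X|}\,\|M\|_F$. This proves the first inequality.

For the second, keep only the diagonal terms in
$$\|M\|_F^2\ge\|QMQ\|_F^2=\iint\langle Qu_x^s,Qu_y^s\rangle^2\,d\mu\,d\mu.$$
The last claim holds because $T(s)$ is the least mean squared distance from the vectors $u^s_{x_i}$ to a $k$-dimensional subspace.

(b) This is a case of the majorization in [27]. Let $G_s$ be the matrix defining $T(s)$. Then $G_{s+t}=\mathbb E\,UG_sU^*$, where $U=\operatorname{diag}(e^{\mathrm i\omega\cdot x_i})$ and $\omega\sim N(0,tI)$. The sum of the $k$ largest eigenvalues is convex and unitarily invariant, and both matrices have trace one.

(c) Apply (11) to the normalization of
$$f(\zeta)=\prod_{y\in X}\Big(1-\frac{\zeta\cdot(y-x)}{|y-x|^2}\Big).$$
Let $p=|X|$. Under the Gaussian measure defining $\mathcal F_s$, every real unit vector $e$ satisfies $\mathbb E|\zeta\cdot e|^{2p}=p!/s^p\le(p/s)^p$. The inequalities of Hölder and Minkowski give $\|f\|\le\prod_y(1+\sqrt{p/s}/|x-y|)$, while $f(0)=1$.

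(d) Taking $X=\{0\}$ in (a) gives $T(s)\le1-e^{-s}\le s$. Next, let $Y$ consist of $k+1$ distinct sample points, and let $G$ be the Gram matrix of $(u_y^s)_{y\in Y}$. By (c),
$$(G^{-1})_{yy}=1/R_{s,Y\setminus\{y\}}(y)\le(4k\Delta^2/s)^k.$$
Interlacing now yields
$$T(s)\ge\frac1{n\operatorname{tr}G^{-1}}\ge\Big(\frac{s}{4n^3\Delta^2}\Big)^k\ge s^{2k}.\qquad\square$$

### 6.2. A Schwarz Lemma

The next lemma says that adding a fixed number of derivatives at each landmark raises the residual to a high power, whatever the geometry of the landmarks.

We use the following case of [17, Theorem 1.1]. Let $\phi(w,\zeta)$ be plurisubharmonic on $\mathbb C\times\mathbb C^d$, and put
$$B(w)=\sup\Big\{|f(0)|^2:\ f\text{ entire},\ \int|f(\zeta)|^2e^{-\phi(w,\zeta)}d\zeta\le1\Big\}.$$
Then $\log B$ is subharmonic or identically $-\infty$.

**Lemma 2.** *The Hermite residuals at scale $t$ satisfy $\|c_i\|\le\big(2^dR_{t,X_t}(x_i)\big)^{32}$.*

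*Proof.* The norm $\|c_i\|$ is the supremum of $|F(0)|$ over those $F$ in the unit ball of $\mathcal F_{32t}$ that vanish to order $64d$ on $X_t-x_i$. Take such an $F$ with $F(0)\ne0$. The weight
$$\phi(w,\zeta)=\tfrac1{32}\log|F(w\zeta)|+\tfrac t2|\zeta|^2$$
is plurisubharmonic. Rotating $\zeta$ shows that $B(w)$ depends only on $|w|$. The submean inequality therefore gives
$$B(1)\ge B(0)=|F(0)|^{1/32}(t/2\pi)^d.$$

Let $f$ be admissible for $B(1)$. Near a point $y\in X_t-x_i$, the function $|F|^{-1/32}$ is at least a positive multiple of $|\zeta-y|^{-2d}$, which is not integrable in $\mathbb C^d$. Hence $f(y)=0$.

Also $|F(\zeta)|\le e^{16t|\zeta|^2}$, so $e^{-\phi(1,\zeta)}\ge e^{-t|\zeta|^2}$ and $\|f\|_{\mathcal F_t}^2\le(t/\pi)^d$. By (11), $B(1)\le(t/\pi)^dR_{t,X_t}(x_i)$. Comparing the two bounds on $B(1)$ proves the lemma. $\square$

### 6.3. Rounding

**Lemma 3.** *Let $c_1,\dots,c_n$ be vectors with real inner products, and let $\eta$ be a standard Gaussian vector. Then $\mathbb E\,N_c(\eta)^2\le28\sum_i\|c_i\|^2$.*

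*Proof.* Put $a=\sum_i\|c_i\|^2$. The diagonal terms in (9) do not depend on $s$, and their sum has mean $a$.

List the variables $2\eta_i\eta_l\langle c_i,c_l\rangle$, for $i<l$, in order of increasing $|x_i-x_l|$. They are orthogonal, with total variance $v\le2a^2$, and we may assume $v>0$. For every $s$, their coefficients in (9) are nonincreasing and lie in $[0,1]$. By summation by parts, the off-diagonal sum is at most the largest absolute partial sum of the list.

Interpolate the partial sums linearly to a process $Z$ on $[0,1]$, giving each term an interval proportional to its variance. Then $\|Z(r)-Z(r')\|_{L^2}^2\le v|r-r'|$. By Gaussian hypercontractivity, the $L^4$ norm of a polynomial of degree two is at most three times its $L^2$ norm. Summing the largest increment at each dyadic level gives
$$\mathbb E\sup|Z|\le\sum_{p\ge0}2^{p/4}\cdot3\sqrt{v2^{-p}}\le19\sqrt v\le27a.\qquad\square$$

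We need two more published results.

- **Partial coloring** (Rothvoss [21], subspace version). There is an absolute $\kappa>0$ such that the following holds for all large $p$. Let $H\subseteq\mathbb R^p$ have codimension at most $\kappa p$. Let $K\subseteq H$ be closed, convex and symmetric, with Gaussian measure in $H$ at least $e^{-\kappa p}$. Then $K\cap[-1,1]^p$ contains a point with at least $\kappa p$ coordinates equal to $\pm1$. Projecting a Gaussian vector onto this set finds such a point with probability bounded below.
- **Gaussian correlation** (Royen [23]). The Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures.

**Lemma 4.** *Let $\mathcal L\subseteq\mathbb R^n$ be a subspace of codimension at most $D_0$, and let $(N_j,\tau_j)$, $1\le j\le J$, be as in (9). For every $w\ge0$ and $0<\delta\le1$, there is $w'\ge0$, supported within the support of $w$, such that $\|w'\|_0=O(D_0+J\delta^{-2})$, $w-w'\in\mathcal L$, and*
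$$\tau_j(w')=\tau_j(w),\qquad N_j(w-w')\le\delta\,\tau_j(w)\qquad\text{for all }j.$$

*Proof.* Write $\tau_j=\tau_j(w)$. If $\tau_j=0$, both conclusions for that $j$ are automatic, so assume $\tau_j>0$. Put $a_i=\sum_j\|c_i^j\|/\tau_j$. Each step below preserves every $\tau_j$, so the current weights $v$ always satisfy $\sum_iv_ia_i=J$.

Suppose $v$ has $M$ nonzero entries, where $M$ exceeds a sufficiently large constant times $D_0+J$. Among them, select the $p=\lceil M/2\rceil$ indices with the smallest $v_ia_i$. Each of these has $v_ia_i\le2J/M$. For $y\in\mathbb R^p$, let $vy$ be the coordinatewise product on the selected indices, extended by zero.

Let $H$ be the subspace on which $vy\in\mathcal L$ and $\tau_j(vy)=0$ for all $j$. Its codimension is at most $D_0+J$. For a standard Gaussian vector $\eta$ in $H$, Jensen's inequality and Lemma 3 give
$$\mathbb E\,N_j(v\eta)^2\le28\sum_{i\text{ selected}}v_i^2\|c_i^j\|^2\le56\,\tau_j^2J/M.$$
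So each set $\{y\in H:N_j(vy)^2\le112\,\tau_j^2J/M\}$ has Gaussian measure at least $\frac12$, and their intersection has measure at least $2^{-J}$.

Take a partial coloring $y$ in this intersection. After changing its sign if necessary, at least $\kappa p/2$ of its coordinates equal $-1$. Replacing $v$ by $v+vy$ keeps the weights nonnegative and leaves at most $(1-\kappa/4)M$ of them nonzero.

Repeat until at most $m$ entries remain. The errors are dominated by a geometric series, with sum $O(\tau_j\sqrt{J/m})$. Take $m$ to be a sufficiently large constant times $D_0+J\delta^{-2}$. $\square$

### 6.4. Proof of Theorem 1

**Upper bounds on $\Theta_k$.** Lemma 1(a) gives $T(s)\le\sqrt k\,\|\mu-\beta\|_s+(1-\sum_j\beta_j)_+$. Taking norms in $L^2(\Pi)$ and using (10) proves (6). In particular $\Theta_k(g)\le E_k(g)$.

Let $|\mathcal I|=k$ and $W=\max_{j\notin\mathcal I}\min_{i\in\mathcal I}|x_i-x_j|$, so that $\nu_{\mathcal I}=g(W)\ge0$. Projecting each $u^s_{x_j}$ onto the vector of its nearest selected point gives $T(s)\le(1-k/n)(1-e^{-sW^2})$. Hence
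$$k\,\Theta_k(g)^2\le(1-k/n)^2(C-\nu_{\mathcal I})\le B_{\mathcal I}^2.$$

**Support size.** Algorithm 1 has $J=O(\Lambda+\log d)$ seminorms and $O(D(\Lambda+\log d))$ linear constraints. Lemma 4 gives $\|\alpha\|_0\le A^d\varepsilon^{-2}k\Lambda$. Step 4 makes $\alpha$ a probability vector.

Put $\xi=\mu-\alpha$, so that $\sum_i|\xi_i|\le2$. By (10), it remains to prove

$$\|\xi\|_s\le\varepsilon\,T(s)/\sqrt k\qquad\text{for every }s\ge0.\tag{12}$$

At $s=0$ the left side vanishes. We treat three further ranges.

**Intermediate bandwidths: $s_-\le s\le s_+$.** By Lemma 1(b) and (d), $s_-^{2k}\le T(s)\le1$. So there is a level $j$ with $\theta_{j+1}<T(s)\le\theta_j$. The largest power of two $t\le s$ lies in $\mathcal S$ and satisfies $\int R_{t,X_t}d\mu\le4T(t)\le4\theta_j$. Thus $t_j$ exists and $s\le2t_j$.

Write $c_i=c_i^j$ and $R_i=R_{t_j,X_{t_j}}(x_i)$. The numbers $R_i$ lie in $[0,1]$ and have mean at most $4\theta_j$. Lemma 2 gives

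$$\tau_c(\mu)\le\frac{2^{32d}}n\sum_iR_i^2\le2^{32d}\min\{4\theta_j,16n\theta_j^2\}\le2^{32d+4}\theta_{j+1}\le2^{32d+4}T(s).\tag{13}$$

Apply (8) to $e_\omega(\zeta)=e^{\mathrm i\omega\cdot\zeta}$, for $\omega\in\mathbb R^d$. Its squared norm in $\mathcal F_{32t_j}$ is $e^{|\omega|^2/(32t_j)}$, and $e_\omega(x_i+\cdot)=e^{\mathrm i\omega\cdot x_i}e_\omega$. Since $\sum_i\xi_i\lambda_i^j=0$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_i\xi_ie^{\mathrm i\omega\cdot x_i}\Big|^2\le e^{|\omega|^2/(32t_j)}\Big\|\sum_i\xi_ie^{-\mathrm i\omega\cdot x_i}c_i\Big\|^2.\tag{14}$$

The density $p_s(\omega)=(4\pi s)^{-d/2}e^{-|\omega|^2/(4s)}$ has Fourier transform $e^{-s|x|^2}$. Choose $s'\in\mathcal S\cap[2s,4s]$. Because $s\le2t_j$,
$$p_s(\omega)\,e^{|\omega|^2/(32t_j)}\le2^dp_{s'}(\omega).$$
Integrating (14) against $p_s$ gives $\|\xi\|_s^2\le2^dN_c(\xi)^2$. By Step 5 and (13),

$$\|\xi\|_s\le2^{d/2}\,\delta\,2^{32d+4}\,T(s)\le\frac{\varepsilon\,T(s)}{2\sqrt k}.\tag{15}$$

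**Narrow bandwidths: $s\ge s_+$.** On the distinct sample points, the matrix $(e^{-s|x-y|^2})$ has off-diagonal entries at most $1/(2n)$. It therefore lies between $\frac12I$ and $\frac32I$. Hence $\|\xi\|_s\le\sqrt3\,\|\xi\|_{s_+}$. Now (15) and the monotonicity of $T$ give (12).

**Wide bandwidths: $0<s\le s_-$.** By Lemma 1(d), there is a power of two $1\le q\le2k$ with
$$s^{2q}\le T(s)\le s^q.$$
For the analysis only, form $X_s$, $\lambda_i$ and $c_i$ at this scale $s$. By (7),
$$2^dR_{s,X_s}(x_i)\le2^{d+2}ns^q\le s^{q/2}.$$
Lemma 2 then gives $\|c_i\|^2\le s^{32q}$.

Apply (8) to each coordinate of $\Phi_q$ and sum the squares. With $\zeta$ distributed according to the Gaussian measure of $\mathcal F_{32s}$,
$$|\Phi_q(x_i)-\lambda_i\Phi_q|^2\le s^{32q}\,\mathbb E\big(1+|x_i+\zeta|^2\big)^{10q}\le s^{32q}\Big(3+\frac{d+10q}{16s}\Big)^{10q}\le s^{12q}.$$
Here we used $1+|x_i+\zeta|^2\le3+2|\zeta|^2$. We also used that $32s|\zeta|^2$ has a gamma distribution of shape $d$, whose $L^p$ norm is at most $d+p$ for integer $p$.

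The vectors $\lambda_i\Phi_q$ lie in one subspace of dimension at most $D$. By Fact 1, every $\Phi_q(x_i)$ is therefore within $2\sqrt n\,s^{6q}$ of the subspace $U_q$, which was chosen independently of $s$. The constraint in Step 3 implies
$$\Big|\sum_i\xi_i\Phi_q(x_i)\Big|\le4\sqrt n\,s^{6q}.$$
So every moment of $\xi$ of degree at most $10q$ obeys this bound.

For $|y|\le1$, the absolute values of the coefficients of $x\mapsto|x-y|^{2l}$ sum to at most $(4d)^l$. Expand $e^{-s|x-y|^2}$ in powers $s^l$ with $l<5q$. The remainder is at most $s^{5q}$ on the sample, so
$$\|\xi\|_s^2\le8\sqrt n\,e^{4ds}s^{6q}+4s^{5q}\le5s^{5q}\le5s\,T(s)^2\le T(s)^2/n^2.$$
Since $n\ge k/\varepsilon^2$, this proves (12) and the theorem. $\square$

### 6.5. Proof of Proposition 1

Volume sampling of $2\ell$ vectors has expected approximation factor at most $(2\ell+1)/(\ell+1)$ [24]. It therefore meets Fact 1 with probability at least $\frac12$. If the rank is smaller than $2\ell$, we take a basis instead.

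The sampler of [25] comes within total variation distance $\frac14$ of volume sampling, using $n\log n\cdot\operatorname{poly}(\ell)$ operations and inner products. The residual of a candidate set costs $n\operatorname{poly}(\ell)$ to compute. Repeating each selection $O(\log(|\mathcal S|+k))$ times and keeping the best makes all selections succeed with the required probability.

Each $c_i^j$ is an explicit combination of at most $D+1$ derivatives of the reproducing kernel. Its coefficients, and each product $\langle c_i^j,c_l^j\rangle$, cost $\operatorname{poly}(D)$ operations.

For Step 5 we use merge and reduce [26]. Start with single atoms. In each round, merge the groups in pairs and apply Lemma 4 to each union, with accuracy $\delta/(2\lceil\log_2n\rceil)$. The costs $\tau_j$ are additive and preserved, so all rounds together contribute error at most $\delta\tau_j(\mu)/2$. One last application, with accuracy $\delta/2$, gives the stated support size.

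There are $O(n)$ applications. Each solves polynomially many convex programs of size $\operatorname{poly}(2^d,k,1/\varepsilon,\log(n\Delta))$. An unsuccessful partial coloring is detected and redrawn. $\square$

### 6.6. Proof of Theorem 2

We use the expansion
$$\|\xi\|_s^2=\sum_\gamma\frac{(2s)^{|\gamma|}}{\gamma!}\Big(\int x^\gamma e^{-s|x|^2}d\xi\Big)^2.\tag{16}$$
In particular, if all moments of $\xi$ of degree less than $2q$ vanish, then $\|\xi\|_s=O(s^q)$ as $s\to0$.

**(a)** Put $h=k-1$ and $b=6\Gamma+1$. For $L\ge2$, let $n=h(b^L-1)/(b-1)$ and $M=(16bn^2)^2$. For $1\le l\le L$, shell $l$ consists of the locations $M^l,2M^l,\dots,hM^l$, each repeated $b^{L-l}$ times. Each of these locations has mass $p_l=b^{L-l}/n$. Note that $\log\Delta=O(\log^2n)$.

Fix $l$ and take $s=M^{1-2l}$. Consider the competitor that moves the inner shells to $0$ and spreads the mass of the outer shells equally over shell $l$. The first move costs at most $\sqrt2\,h/\sqrt M$. The Gram matrix of the locations in shells $l,\dots,L$ is at most $2I$, so the second move costs at most $2\sqrt h\,p_l/(b-1)$. Hence
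$$\Gamma E_k\le\frac{3\Gamma\sqrt h\,p_l}{b-1}=\frac{\sqrt h\,p_l}2.$$

Let $X$ be the set of selected locations. A location $x\notin X$ in shell $l$ is at distance at least $M^l/2$ from $X$. By Lemma 1(c),
$$R_{s,X}(x)\ge\big(1+2\sqrt{n/M}\big)^{-2n}\ge2^{-1/2}.$$
If more than half of shell $l$ is missing from $X$, Lemma 1(a) gives error greater than $\sqrt h\,p_l/2$. So a competitive set contains at least $h/2$ locations from each shell. Finally, $L\ge\log(n/k)/\log b$.

**(b)** We start from the cubature construction of [28]. Let $\rho$ be the image of the uniform measure on $[0,1]^d$ under the $d$ elementary symmetric polynomials. The image of the product Gauss rule with $q$ nodes per axis has $k=\binom{q+d-1}d$ atoms. It agrees with $\rho$ on all polynomials of degree less than $2q$.

Let $v(y)\in\mathbb R^N$ list the monomials of those degrees, where $N=\binom{2q+d-1}d$. Put $\bar v=\int v\,d\rho$. The support of $\rho$ has nonempty interior, so every nonzero nonnegative polynomial has positive integral. Thus $\bar v$ is interior to the cone generated by $v(\mathbb R^d)$, and hence to the cone generated by $v(Y)$ for some finite $Y$.

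This remains true after a small perturbation of $Y$. The polynomial $\det(\bar v,v(y_1),\dots,v(y_{N-1}))$ is not identically zero. After a generic perturbation, therefore, $\bar v$ lies in the span of no $N-1$ vectors of $v(Y)$.

Choose a probability measure $w$ on $Y$ with moment vector $\bar v$. For this measure, the Gauss rule gives $E_k=O(s^q)$. For any signed $\beta$ on at most $N-1$ points of $Y$, the vector $\int v(x)e^{-s|x|^2}d(w-\beta)$ equals $\bar v+O(s)$ minus an element of one of the spans above. By (16), $\|w-\beta\|_s\ge c\,s^{q-1/2}$ for small $s$, with $c>0$ independent of $\beta$.

Fix $s$ so small that this lower bound exceeds $\Gamma E_k$. Both optimal errors are continuous in $w$, so we may replace $w$ by a rational probability vector. Repeating points makes it an empirical measure.

**(c)** We construct $h$ clusters, each of $h$ equally spaced points, and scales $1>s_1>\dots>s_h$. At stage $l$ we make three choices in order:

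1. Choose the diameter $\delta_l>0$ of cluster $l$ so that $\sqrt{2s_j}\,\delta_l\le s_j^h$ for all $j<l$.
2. Choose $s_l$ sufficiently small, as specified below.
3. Place cluster $l$ at distance at least $s_l^{-1/2}$ to the right of all earlier clusters.

At scale $s_l$, a competitor can keep cluster $l$ exactly, replace each later cluster by one point, and replace the union of the earlier clusters by its Gauss rule with at most $h$ nodes. Thus $E_{3h}\le C_ls_l^h$, where $C_l$ depends only on the earlier clusters.

If a point of cluster $l$ is omitted, Lemma 1(a) and (c) give error at least $c_ls_l^{h-1}$, where $c_l>0$ depends only on $h$ and $\delta_l$. Choosing $s_l<c_l/(\Gamma C_l)$ forces every competitive set to contain all of cluster $l$. $\square$

## 7. REFERENCES

[1] E. Cruz Cortés and C. Scott, "Scalable sparse approximation of a sample mean," in *Proc. ICASSP*, 2014.

[2] E. Cruz Cortés and C. Scott, "Sparse approximation of a kernel mean," *IEEE Trans. Signal Processing*, vol. 65, 2017.

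[3] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.

[4] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *JMLR*, vol. 18, 2017.

[5] A. Belhadji, R. Bardenet, and P. Chainais, "Kernel interpolation with continuous volume sampling," in *Proc. ICML*, 2020.

[6] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," in *Proc. NeurIPS*, 2022.

[7] E. N. Epperly and E. Moreno, "Kernel quadrature with randomly pivoted Cholesky," in *Proc. NeurIPS*, 2023.

[8] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

[9] R. Dwivedi and L. Mackey, "Kernel thinning," *JMLR*, vol. 25, 2024.

[10] L. Li, R. Dwivedi, and L. Mackey, "Debiased distribution compression," in *Proc. ICML*, 2024.

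[11] B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, and B. Schölkopf, "Kernel choice and classifiability for RKHS embeddings of probability distributions," in *Proc. NIPS*, 2009.

[12] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Information Theory*, vol. 50, 2004.

[13] F. Bunea, A. Tsybakov, M. Wegkamp, and A. Barbu, "SPADES and mixture models," *Ann. Statist.*, vol. 38, 2010.

[14] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, "Toeplitz low-rank approximation with sublinear query complexity," in *Proc. SODA*, 2023.

[15] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, "Lower bounds for the error of quadrature formulas for Hilbert spaces," *J. Complexity*, vol. 65, 2021.

[16] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[17] B. Berndtsson, "Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains," *Ann. Inst. Fourier*, vol. 56, 2006.

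[18] B. Berndtsson and L. Lempert, "A proof of the Ohsawa–Takegoshi theorem with sharp estimates," *J. Math. Soc. Japan*, vol. 68, 2016.

[19] M. Waldschmidt, "Propriétés arithmétiques de fonctions de plusieurs variables (II)," in *Séminaire Pierre Lelong 1975/76*, Springer, 1977.

[20] L. Ein, R. Lazarsfeld, and K. E. Smith, "Uniform bounds and symbolic powers on smooth varieties," *Invent. Math.*, vol. 144, 2001.

[21] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[22] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614, 2022.

[23] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[24] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

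[25] N. Anari, S. Oveis Gharan, and A. Rezaei, "Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes," in *Proc. COLT*, 2016.

[26] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *J. Algorithms*, vol. 21, 1996.

[27] R. B. Bapat and V. S. Sunder, "On majorization and Schur products," *Linear Algebra Appl.*, vol. 72, 1985.

[28] H. Berens, H. J. Schmid, and Y. Xu, "Multivariate Gaussian cubature formulae," *Arch. Math.*, vol. 64, 1995.
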